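# Template Matching for Restricted Mean Survival Time in Case-Cohort Studies with Covariate-Dependent Censoring and Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-cohort studies save resources by measuring covariates only on the cases and on a random subcohort. Ni, Lu and Lu (2026) estimate the effect of an exposure on restricted mean survival time (RMST) in such studies by template matching. Their central limit theorem requires a template of size $m=o(n^{1/k})$, where $n$ is the order of the case-cohort sample size and $k$ is the number of continuous covariates. It also relies on independent censoring, fixed sampling fractions and parametric nuisance models. We construct a one-to-one template matching estimator that needs none of these four restrictions. If the event hazard is $\beta$-Hölder in the covariates, and the propensity score and the censoring distribution are $\gamma$-Hölder, the estimator is asymptotically normal for templates as large as $n^{2(\beta+\gamma)/k}$, up to logarithms. When $\beta+\gamma>k/2$, the template may be a fixed fraction of the sample. The event rate and the sampling fraction may tend to zero together. We give the variance, justify the matched-pair bootstrap, and prove that no estimator improves the exponent, even under randomized exposure. For a fixed population with $\beta+\gamma>k/2$, a full-sample version is semiparametrically efficient.

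## 1 Introduction

### 1.1 Causal Inference for Survival Data

The RMST difference expresses a causal effect as event-free time gained or lost before a horizon $\tau$. In an observational cohort, the covariates that influence exposure often influence loss to follow-up as well. Balancing the exposure groups then does not remove the bias of a marginal Nelson–Aalen curve.

Augmented inverse probability weighting corrects both biases [2]. Its usual theory requires a product of nuisance errors to be $o_p(n^{-1/2})$ [3]. With smoothness $\beta$ for the outcome and $\gamma$ for the weights, standard nonparametric rates turn this into $\sqrt{\beta\gamma}>k/2$. For uncensored means, higher-order influence functions attain efficiency under the weaker condition $\beta+\gamma>k/2$, which is sharp [4–6]. Under censoring in continuous time the target is a product integral of conditional hazards, and it lies outside the class of functionals treated in [6].

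### 1.2 Case-Cohort Study Design

Case-cohort sampling [7] and its stratified form [8] are two-phase designs, for which efficient estimation is studied in [9, 10]. They are most useful when events are rare and the subcohort is about as large as the case group. Asymptotics with a fixed sampling fraction hide this benefit, because discarding the cases outside the subcohort then costs only a constant factor. We therefore allow the sampling fraction and the event rate to vanish together.

### 1.3 Causal Inference with Matching

Template matching [11] pairs a subset of $m$ exposed subjects with distinct unexposed subjects. Ni, Lu and Lu [1] adapt it to case-cohort samples. Their Theorem 1 states that the estimated RMST difference is $\sqrt m$-normal when $m^r/n_0$ has a positive finite limit for some $r>k$, where $n_0$ counts the sampled unexposed subjects. They use logistic models for the propensity score and for the case probability. They give no variance formula, and they do not prove that their bootstrap is valid.

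The condition $r>k$ comes from the theory of matching without replacement [12, 13]. Sävje [14] shows that a local shortage of unexposed subjects causes inconsistency. Jin [15] proves root-$n$ inference for optimal pair matching when $k\le3$, and shows that it can fail in higher dimensions. Holzmann and Meister [16] reach higher dimensions with local polynomials, reusing unexposed subjects. The results in [12–16] concern uncensored outcomes without case-cohort sampling.

### 1.4 Motivating Example: The ARIC Study

The analysis of the Atherosclerosis Risk in Communities (ARIC) study in [1] has seven continuous covariates, an event rate near 5%, and a template one fifth the size of the unexposed sample. For covariate matching, the existing theorem asks for $m=o(n_0^{1/7})$.

In this paper, we modify the matching step and the weights so that $r>k$ can be replaced by
$$r>\frac{k}{2(\beta+\gamma)},\qquad r\ge1,$$
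while allowing covariate-dependent censoring and rare events. We also show that this threshold is sharp. The main step is to characterize the joint exposure and censoring weight by a linear Volterra equation, whose local polynomial solution can be estimated almost without bias.

## 2 Materials and Methods

### 2.1 Notation and Assumptions

The cohort has $N$ independent and identically distributed subjects. Each has covariates $X\in\mathcal X\subset[0,1)^p$, exposure $A\in\{0,1\}$, potential survival times $T_0^0,T_0^1$ and censoring time $C$. Put
$$T_0=T_0^A,\quad T=\min(T_0,C,\tau),\quad \delta=I\{T_0\le\min(C,\tau)\},\quad O=(X,A,T,\delta).$$
Let $e(x)=\Pr(A=1\mid X=x)$, $w_1=1$ and $w_0=e/(1-e)$. For $0\le t\le\tau$, define
$$S^a_t(x)=\Pr(T_0^a>t\mid X=x),\qquad G^a_t(x)=\Pr(C\ge t\mid X=x,A=a),$$
$$Q^a_t(x)=E\{(\tau-T_0^a)_+\mid T_0^a>t,X=x\}.$$
The conditional RMST difference is $\Delta(x)=Q^0_0(x)-Q^1_0(x)$. The target is the average treatment effect in the treated (ATT), $\Delta_{ATT}=E\{\Delta(X)\mid A=1\}$.

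The law of the data may change with $N$, so our limits hold uniformly over the model. The numbers $\tau$, $p$, $k\in[1,p]$, $K\ge2$ and $\beta,\gamma>0$ are fixed.

**Assumption 1.** There is no interference, $(T_0^0,T_0^1)\perp A\mid X$, and $1/K\le e\le1-1/K$.

**Assumption 2.** $C\perp T_0\mid(A,X)$, and $S^a_\tau G^a_\tau\ge1/K$ for $a=0,1$.

**Assumption 3.** For every $j\ge0$, the set $\mathcal X$ meets at most $K2^{jk}$ dyadic cubes of side $2^{-j}$.

Assumption 3 holds for $k$ bounded continuous covariates together with categorical covariates having finitely many levels. No covariate density is required.

### 2.2 Stratified Case-Cohort Sampling

At most $K$ strata partition $\mathcal X$. Given the cohort, the subcohort indicators $\xi$ are independent, with known success probability $\alpha_b$ in stratum $b$. Let $\alpha=\min_b\alpha_b$ and $n=\alpha N$. We suppose that $\max_b\alpha_b\le K\alpha$ and $n\to\infty$.

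The pair $(X,A)$ is observed when $R=\max(\delta,\xi)$ equals one. Write
$$\pi=\delta+(1-\delta)\alpha_b,\quad \rho=R/\pi,\quad \pi_a(x)=E(\pi\mid X=x,A=a),\quad \bar\pi=E(\pi\mid A=1).$$

Let $\mathcal H^s$ consist of the restrictions to $\mathcal X$ of functions on the cube whose derivatives up to order $\lceil s\rceil-1$ are bounded by $K$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$.

**Assumption 4.** For an atomless probability measure $\nu$ on $[0,\tau]$ and jointly measurable $f^a\ge0$,
$$1-S^a_t(x)=\int_0^tf^a_u(x)\,\nu(du).$$
For all $a$ and $t$, we have $f^a_t/\alpha\in\mathcal H^\beta$, $G^a_t\in\mathcal H^\gamma$ and $e\in\mathcal H^\gamma$.

No smoothness in time is imposed, and $C$ may have atoms. For fixed $\alpha$, the division by $\alpha$ only changes $K$. When $\alpha\to0$, it says that the event risk is $O(\alpha)$. The numbers $n_0$ and $n_1$ of sampled unexposed and exposed subjects are therefore of order $n$.

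### 2.3 Direct Matching on Covariates

#### 2.3.1 Template matching within cells

Set
$$L=\lceil\log n\rceil,\quad \ell=L^5,\quad N_*=N/L^3,\quad \zeta=L^9/n,\quad J=\lfloor p/2\rfloor.$$
Order the cohort at random, and set aside $2L^2+5$ successive *blocks* whose sizes are independent Poisson variables with mean $N_*$. These blocks form the pilot sample, a fraction $O_p(1/L)$ of the cohort. The other subjects form the main sample. Each step below uses fresh blocks.

Let $z(x)$ be the vector of monomials of degree at most $J$, including the constant. Initially all of $\mathcal X$ is unassigned. For $j=L^2,L^2-1,\dots,0$, take a block and proceed as follows in the unassigned part of each intersection of a stratum with a dyadic cube of side $2^{-j}$.

1. List the block's subcohort members in this set, and put $\Gamma=n^{-2}\mathrm{Id}+\sum_i z(X_i)z(X_i)^\top$.
2. While some listed subject has $z(X_i)^\top\Gamma^{-1}z(X_i)>1/\ell$, delete one such subject and recompute $\Gamma$.
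3. The points of the set with $z(x)^\top\Gamma^{-1}z(x)\le1/\ell$, if there are any, form a *cell* $c$ and become assigned.

Step 2 is a form of the outlier removal of Dunagan and Vempala [17]. Put $h_c=2^{-j}$, and let $\alpha_c$ be the sampling probability in the stratum of $c$. If $(\lambda_i,u_i)$ are the eigenpairs of the final $\Gamma$, let $q_c(x)$ have coordinates $\lambda_i^{-1/2}u_i^\top z(x)$ for those $i$ with $\lambda_i\ge2n^{-2}$. Denote by $U$ the set that is never assigned.

The template is a simple random sample of $m$ sampled exposed subjects from the main sample. Match each of them to a random, previously unused, sampled unexposed subject of the main sample in the same cell. Template members in $U$, of whom there are $O_p(L^9)$, stay unmatched.

**Assumption 5.** $m\to\infty$, and for all $x\in\mathcal X$,
$$\frac{m}{E(n_1)}\max\left[1,\frac{e(x)\pi_1(x)}{\{1-e(x)\}\pi_0(x)}\right]\le1-\frac1K.$$

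This is the case-cohort form of the local supply condition in [14]. The inequality holds whenever $m/n$ is below a small constant.

#### 2.3.2 ATT estimation under covariate-dependent censoring

We estimate three quantities in each cell $c$, the first two separately for $a=0,1$. Undefined expressions are set to zero.

*Weights.* We seek weights $\omega_t(x)=q_c(x)^\top\theta_t$ under which, at every time $t$, the subjects still at risk and the earlier cases together reproduce the covariate moments of the exposed. This combines Efron's redistribution of censored mass [18] with calibration of censoring weights [19]. Start from $\theta=0$. For each of $L^2$ blocks, update simultaneously for all $t$ by
$$\theta_t\leftarrow\theta_t+\frac13\sum_iq_c(X_i)\Big[A_i-I(A_i=a)\big\{I(T_i\ge t)\omega_t(X_i)+\delta_iI(T_i<t)\omega_{T_i}(X_i)\big\}\Big].\tag{1}$$
The sum is over the block's subcohort members in $c$. Call the final weight $\hat\omega^a$. It estimates $w_a/G^a$. The use of independent observations to estimate a Neumann series without bias appears in [6, 20].

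*Expected time lost.* From one block's subcohort members with $X\in c$ and $A=a$, compute the number at risk $\hat Y(t)$ and the Nelson–Aalen estimator $\hat H(t)$. Put $\hat\eta_t=\int_t^\tau\exp\{\hat H(t)-\hat H(u)\}\,du$. Summing over all cases of another block with $X\in c$ and $A=a$, define
$$\hat Q^a_t=\alpha_c\sum_iI(T_i>t)\,\hat\eta_{T_i}/\hat Y(T_i).$$

*Sampling correction.* In a further block, let $Z_0$ count the sampled unexposed subjects in $c$, and let $Z_1$ count the exposed subcohort members in $c$. Then $\hat\kappa_c=\alpha_cZ_0/(1+Z_1)$ estimates
$$\kappa_c=\Pr(X\in c,A=0,R=1)/\Pr(X\in c,A=1).$$

For a weight $\omega$ and a right-continuous $Q$ of bounded variation in $t$ with $Q_\tau=0$, define the augmented residual, of the type introduced in [2],
$$\varepsilon(\omega,Q)=\delta\,\omega_T(X)\{\tau-T-Q_T(X)\}+\int_{(0,T]}\omega_t(X)\,dQ_t(X).$$
Write $\varepsilon=\varepsilon(1/G^A,Q^A)$. Using the estimates from the cell of $X$, write $\hat\varepsilon=\varepsilon(\hat\omega^A,\hat Q^A)$ and $\hat\Delta(X)=\hat Q^0_0-\hat Q^1_0$. Both are zero on $U$.

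Let the subscripts $1i$ and $0i$ denote the exposed and unexposed members of pair $i$, which lies in cell $c(i)$. As in [21], we adjust each pair by regression:
$$D_i=\hat\Delta(X_{1i})-\hat\varepsilon_{1i}+\rho_{0i}\hat\kappa_{c(i)}\hat\varepsilon_{0i},\qquad \hat\Delta_{ATT}=\frac{\sum_{i=1}^m\rho_{1i}D_i}{\sum_{i=1}^m\rho_{1i}}.$$
Unmatched template members have $D_i=0$. The procedure does not use $\beta$, $\gamma$, $k$ or $K$.

Let $\mathcal F$ be the $\sigma$-field generated by the pilot sample. For a new subject, put
$$\hat\Psi=A\{\hat\Delta(X)-\hat\varepsilon\}+(1-A)\hat\varepsilon.$$

**Lemma 1.** *Under Assumptions 1–4,*
$$E(\hat\Psi\mid\mathcal F)-\Pr(A=1)\Delta_{ATT}=O_p\big(\alpha\zeta^{(\beta+\gamma)/k}\big)+o_p(\alpha n^{-1/2}),\tag{2}$$
$$E\Big(\pi^{-1}\big[\{\hat\Delta(X)-\Delta(X)\}^2+\{\hat\varepsilon-w_A(X)\varepsilon\}^2\big]\Bigm|\mathcal F\Big)=o_p(\alpha).\tag{3}$$
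*Both statements remain true when $\hat\varepsilon$ is replaced on each cell by $\tilde\varepsilon=(\hat\kappa_c/\kappa_c)^{1-A}\hat\varepsilon$.*

Appendix A proves the lemma. To state the main result, let $v(x)=E(\varepsilon^2/\pi\mid X=x,A=0)$ and
$$\sigma^2=\bar\pi\,E\Big(\pi^{-1}\big[\{\Delta(X)-\Delta_{ATT}-\varepsilon\}^2+\pi_0(X)v(X)\big]\Bigm|A=1\Big).$$
This is the asymptotic variance under exact matching with known nuisance functions. It satisfies $\sigma=O(\alpha)$.

**Theorem 1.** *Suppose that Assumptions 1–5 hold, that $\liminf\sigma/\alpha>0$, and that*
$$m\left(\frac{\log^9n}{n}\right)^{2(\beta+\gamma)/k}\to0.\tag{4}$$
*Then the matching can be completed with probability tending to one, and*
$$\sqrt m\,(\hat\Delta_{ATT}-\Delta_{ATT})/\sigma\xrightarrow{d}N(0,1).$$

Appendix B contains the proof. If $\beta+\gamma>k/2$, condition (4) is automatic and $m$ may be proportional to $n$. The standard error then has order $(\alpha/N)^{1/2}$, as it would with covariates on the whole cohort. The subcohort alone gives the larger order $N^{-1/2}$.

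With a logistic propensity score and censoring that does not depend on $X$, the exponent $\gamma$ can be taken arbitrarily large. Templates proportional to $n$ are then valid in every dimension and for every $\beta>0$.

### 2.4 Bootstrap Variance Estimation

Resample the $m$ vectors $(\rho_{1i},D_i)$ with replacement, without refitting or rematching, and call the resulting estimate $\hat\Delta^*_{ATT}$. A closed-form alternative is
$$\hat\sigma^2=m\sum_i\rho_{1i}^2(D_i-\hat\Delta_{ATT})^2\Big/\Big(\sum_i\rho_{1i}\Big)^2.$$

**Theorem 2.** *Under the conditions of Theorem 1, $\hat\sigma/\sigma\to1$ in probability. Given the data, the distribution function of $\sqrt m(\hat\Delta^*_{ATT}-\hat\Delta_{ATT})/\sigma$ converges uniformly, in probability, to the standard normal distribution function.*

Wald intervals based on $\hat\sigma$ and bootstrap percentile intervals therefore have the nominal limiting coverage. The proof is also in Appendix B.

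## 3 Optimality

### 3.1 Largest Possible Template

The next bound applies to every estimator based on the case-cohort data, even if $(A,T,\delta)$ is recorded for the whole cohort.

**Theorem 3.** *Let $k=p$, let $K$ be sufficiently large, and consider one stratum with any $\alpha\in(0,1]$ such that $n\to\infty$. For every $\vartheta>(\beta+\gamma)/k$,*
$$\liminf_{n\to\infty}\ \inf_{\check\Delta}\ \sup\ \Pr\big(|\check\Delta-\Delta_{ATT}|>\alpha n^{-\vartheta}\big)\ge\tfrac12,$$
*where the supremum is over laws satisfying Assumptions 1–4 and $\sigma\ge\alpha/K$. The bound remains true if these laws are restricted to have either (i) no censoring before $\tau$ or (ii) $e\equiv1/2$.*

If $m\asymp n^{1/r}$ with $r<k/\{2(\beta+\gamma)\}$, we may take $\vartheta<1/(2r)$. No estimator then satisfies the conclusion of Theorem 1 throughout the model. Part (ii) shows that censoring alone imposes this limit.

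The proof, in Appendix C, uses a rough covariate density and moment matching. Rough densities underlie recent lower bounds for other functionals [22, 23], and [22] also uses moment matching. For uncensored means the exponent $(\beta+\gamma)/k$ is already suggested by [4, 6], and we claim no novelty for that special case.

### 3.2 Efficiency of the Full-Sample Estimator

Let $V$ be a bounded vector, a function of $O$, that collects the variables recorded for everyone. It includes the stratum, $T$ and $\delta$. From the last pilot block, compute histogram regressions $\hat g_1$ of $\rho\hat\Psi$ and $\hat g_2$ of $\rho A$ on $V$, with bins of side $1/L$. Summing over the main sample, set
$$\tilde\Delta_{ATT}=\frac{\sum_i\{\rho_i\hat\Psi_i+(1-\rho_i)\hat g_1(V_i)\}}{\sum_i\{\rho_iA_i+(1-\rho_i)\hat g_2(V_i)\}}.$$

**Theorem 4.** *Fix the law of the data and the sampling probabilities. Under Assumptions 1–4 with $\beta+\gamma>k/2$,*
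$$\sqrt N(\tilde\Delta_{ATT}-\Delta_{ATT})=N^{-1/2}\sum_{i=1}^N\{\rho_i\varphi_i+(1-\rho_i)E(\varphi_i\mid V_i)\}+o_p(1),$$
*where $\varphi=[A\{\Delta(X)-\Delta_{ATT}-\varepsilon\}+(1-A)w_0(X)\varepsilon]/\Pr(A=1)$.*

Here $\varphi$ is the ATT influence function of Hahn [24] with the censoring augmentation of [2]. The summand is its two-phase transform [9], which is the efficient influence function in the nonparametric model. Appendix D gives the proof.

## 4 Discussion

We have determined the exponent of the largest template that supports $\sqrt m$-inference for the RMST difference, allowing covariate-dependent censoring and rare events. For $\beta=\gamma$, root-$n$ inference needs smoothness above $k/4$, half of what the usual product-rate condition requires. The boundary value $r=k/\{2(\beta+\gamma)\}$ is not settled here.

The results concern a modified estimator, and not the optimally matched Nelson–Aalen estimator of [1]. Our smoothness condition is on the event density, whereas theirs is on the cumulative hazard. Our censoring condition is conditional on $X$ and includes the case $C\perp(T_0,X)\mid A$ used in their simulations. We use one random template and do not analyze selection among several.

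The logarithmic tuning constants were chosen for the proofs, and they are too large for a study the size of ARIC. We report no simulations. Practical calibration of the cell and block sizes remains open.

## References

1. Ni A, Lu W-E, Lu B. Causal effect estimation on restricted mean survival time in case-cohort studies via a matching design. arXiv:2605.05399, 2026.
2. Robins JM, Rotnitzky A. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*. Birkhäuser, 1992.
3. Westling T, Luedtke A, Gilbert PB, Carone M. Inference for treatment-specific survival curves using machine learning. *JASA*, 2024.
4. Robins J, Li L, Tchetgen Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
5. Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
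6. Liu L, Mukherjee R, Newey WK, Robins JM. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
7. Prentice RL. A case-cohort design for epidemiologic cohort studies and disease prevention trials. *Biometrika*, 1986.
8. Borgan Ø, Langholz B, Samuelsen SO, Goldstein L, Pogoda J. Exposure stratified case-cohort designs. *Lifetime Data Anal.*, 2000.
9. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
10. Qiu S, Gruber S, Shaw PA, Williamson BD, van der Laan MJ. Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131, 2026.
11. Silber JH, et al. Template matching for auditing hospital cost and quality. *Health Serv. Res.*, 2014.
12. Abadie A, Imbens GW. A martingale representation for matching estimators. *JASA*, 2012.
13. Abadie A, Spiess J. Robust post-matching inference. *JASA*, 2022.
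14. Sävje F. On the inconsistency of matching without replacement. *Biometrika*, 2022.
15. Jin Y. When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873, 2026.
16. Holzmann H, Meister A. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
17. Dunagan J, Vempala S. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.
18. Efron B. The two sample problem with censored data. *Proc. Fifth Berkeley Symp.*, 1967.
19. Yiu S, Su L. Joint calibrated estimation of inverse probability of treatment and censoring weights for marginal structural models. *Biometrics*, 2022.
20. Agarwal N, Bullins B, Hazan E. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
21. Abadie A, Imbens GW. Bias-corrected matching estimators for average treatment effects. *J. Bus. Econ. Stat.*, 2011.
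22. Aronow PM, Lopatto P. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
23. Hou Y, Li Z. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
24. Hahn J. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 1998.
25. Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
26. Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

## Appendix A: Proof of Lemma 1

Throughout, $n$ is large, and $\lesssim$ hides constants that depend only on the fixed parameters. Write $P(c)=\Pr(X\in c)$ and $n_c=N_*\alpha_cP(c)$. We extend the cohort to an infinite independent sequence, so that the blocks are independent Poisson processes.

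We may assume $\beta,\gamma\le J+1$. Indeed, lowering an exponent to $J+1>k/2$ only changes $K$ and leaves $\zeta^{(\beta+\gamma)/k}=o(n^{-1/2})$. Put $s=\min(\beta,\gamma,1)$. Up to a change of $K$, each Hölder class is closed under products, mixtures and division by members bounded away from zero.

**Step 1: the cells.** The relative Vapnik–Chervonenkis inequality [25, Theorem 5.1] states the following. For $j$ independent draws from a law $\mu$ and a class of VC dimension $d$, with probability at least $1-2\epsilon$ every set $B$ in the class satisfies
$$|\mu_j(B)-\mu(B)|^2\le4\max\{\mu_j(B),\mu(B)\}\,\{d\log(2j+1)+\log(4/\epsilon)\}/j,$$
where $\mu_j$ is the empirical measure.

At each level, condition on the earlier blocks. Consider the intersections of the unassigned part of a stratum with a cube and with at most two sets defined by polynomial inequalities of degree at most $2J$. This class has bounded VC dimension. Apply the inequality given the number of subcohort members, and apply a Chernoff bound to that number. With probability $1-O(1/n)$, the subcohort count and its mean satisfy, for all these sets,
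$$\text{count}\le2\,\text{mean}+O(L),\qquad\text{mean}\le2\,\text{count}+O(L).\tag{5}$$
We work on the event that (5) holds at all levels.

A deletion can only increase $\Gamma^{-1}$. The retained subjects are therefore exactly the block's subcohort members in $c$. Their sum of $q_cq_c^\top$ lies between $\mathrm{Id}/2$ and $\mathrm{Id}$, and $|q_c|^2\le1/\ell$ on $c$. For a unit vector $u$, integrate (5) for the sets $c\cap\{(u^\top q_c)^2>y\}$ over $0<y<1/\ell$. Since $L/\ell\to0$, this gives
$$\tfrac15\mathrm{Id}\preceq N_*\alpha_cE\{I(X\in c)q_cq_c^\top\}\preceq3\,\mathrm{Id},\qquad n_c\ge\ell/5.\tag{6}$$
In particular, there are at most $n$ cells.

On $c$, the component of $z(x)$ in the omitted eigendirections has norm at most $\sqrt2/n$. Taylor polynomials of Hölder functions have bounded coefficients. Hence, for $0<\varsigma\le J+1$ and $g\in\mathcal H^\varsigma$,
$$\inf_\theta\sup_{x\in c}|g(x)-q_c(x)^\top\theta|\lesssim h_c^\varsigma+1/n.\tag{7}$$

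Each deletion multiplies $\det\Gamma$ by less than $1-1/\ell$, while $|\log\det\Gamma|\lesssim L$ throughout. There are thus $O(\ell L)$ deletions in each cube. By (5), the probability left unassigned in that cube is $O\{\ell L/(\alpha N_*)\}=O(\zeta)$.

It follows that $P(U)\lesssim\zeta$. Also $P(c)\lesssim\zeta$ unless $h_c=2^{-L^2}$, because any other cell lies in the unassigned parts of $2^p$ cubes of the previous level. By Assumption 3, for each fixed $\varsigma>0$,
$$\sum_cP(c)h_c^\varsigma\lesssim2^{-\varsigma L^2}+\sum_{j\ge0}2^{-j\varsigma}\min(1,2^{jk}\zeta)\lesssim\zeta^{\min(\varsigma/k,\,3/4)}.\tag{8}$$

**Step 2: the weights.** Condition on the cells, fix $c$ and $a$, and drop these indices where possible. Let $\langle\cdot\rangle$ and $\|\cdot\|$ denote the mean and the $L^2$ norm under the law of $X$ given $X\in c$ and $A=a$. Put $M=N_*\alpha_c\Pr(X\in c,A=a)\asymp n_c$. By (6),
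$$|\theta|\asymp\sqrt M\,\|q^\top\theta\|,\qquad|M\langle qg\rangle|\le\sqrt{3M}\,\|g\|.$$
Define
$$(\mathcal T\omega)_t=S_tG_t\omega_t+\int_0^tG_uf_u\omega_u\,\nu(du).$$
The function $\omega^*_t=w/G_t$ is $\gamma$-Hölder uniformly in $t$, and it satisfies $(\mathcal T\omega^*)_t=w$ for all $t$.

Given the current $\theta$, the sum in (1) has mean $M\langle qw\rangle-(\mathcal A\theta)_t$, where
$$(\mathcal A\theta)_t=M\langle S_tG_tqq^\top\rangle\theta_t+\int_0^tM\langle G_uf_uqq^\top\rangle\theta_u\,\nu(du).$$
The first matrix has eigenvalues in $[1/(5K^2),3]$, and the second has eigenvalues in $[0,3K]$. For possibly random $\theta$, use the norm
$$\|\theta\|_*=\sup_t\exp\{-30K^3\nu[0,t]\}\,(E|\theta_t|^2)^{1/2},$$
which is equivalent to $\sup_t(E|\theta_t|^2)^{1/2}$. Minkowski's inequality gives
$$\|(\mathrm{Id}-\mathcal A/3)\theta\|_*\le\Big(1-\frac1{15K^2}+\frac{K}{30K^3}\Big)\|\theta\|_*=\Big(1-\frac1{30K^2}\Big)\|\theta\|_*.\tag{9}$$
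Thus $\mathcal A$ has a uniformly bounded inverse.

Let $\theta^\circ$ solve $\mathcal A\theta^\circ=M\langle qw\rangle$, and put $\omega^\circ=q^\top\theta^\circ$. Let $q^\top\theta'_t$ be the $L^2$ projection of $\omega^*_t$ on the span of $q$. Then
$$\mathcal A(\theta^\circ-\theta')=M\langle q\,\mathcal T(\omega^*-q^\top\theta')\rangle.$$
With $\chi=\mathcal T\omega^\circ-w$, the bounded inverse and (7) give
$$\sup_t\big(\|\omega^\circ_t-\omega^*_t\|+\|\chi_t\|\big)\lesssim h_c^\gamma+1/n,\qquad\langle q\chi_t\rangle=0\ \text{ for all }t.\tag{10}$$

Let $b_l$ be the $l$th iterate minus $\theta^\circ$. Then $b_l=(\mathrm{Id}-\mathcal A/3)b_{l-1}+\Xi_l$, where $\Xi_l$ has mean zero given the earlier blocks. The variance of a Poisson sum is the integral of the squared summand against the intensity. Since $|q|^2\le1/\ell$, this yields
$$\|\Xi_l\|_*\lesssim\ell^{-1/2}(\sqrt M+\|b_{l-1}\|_*).$$
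Also $\|b_0\|_*\lesssim\sqrt M$ and $Eb_l=(\mathrm{Id}-\mathcal A/3)^lb_0$. Applying (9) through the $L^2$ steps, we obtain
$$\sup_tE\|\hat\omega_t-\omega^\circ_t\|^2\lesssim1/\ell,\qquad\sup_t\|E\hat\omega_t-\omega^\circ_t\|\lesssim1/n.\tag{11}$$

**Step 3: the expected time lost.** Let $\eta_t=\tau-t-Q_t=\int_t^\tau S_u/S_t\,du$. From $S_tQ_t=\int_t^\tau(\tau-u)f_u\,\nu(du)$ we get
$$dQ_t=\dot Q_t\,\nu(dt),\qquad\dot Q_t=-\eta_tf_t/S_t.\tag{12}$$
Hence $\dot Q_t/\alpha$ is $\beta$-Hölder uniformly in $t$.

Consider the block that defines $\hat Y$ and $\hat H$. We use the Dvoretzky–Kiefer–Wolfowitz inequality, a Chernoff bound for the count, and a union bound over cells. With probability tending to one, the at-risk and event counts divided by $M$ are, in every cell, uniformly within $O(\sqrt{L/n_c})$ of $\langle S_tG_t\rangle$ and $\int_0^t\langle G_uf_u\rangle\,\nu(du)$, respectively. From now on, condition also on this block and assume this event.

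The function $1/\langle S_tG_t\rangle$ is bounded and monotone. Integration by parts therefore shows that $\hat H(t)$ is uniformly within $O(\sqrt{L/n_c})$ of $\int_0^t\langle Gf\rangle/\langle SG\rangle\,d\nu$. This integral is within $O(h_c^s)$ of $-\log S_t(x)$ for every $x\in c$. Consequently $|\hat\eta_t-\eta_t(x)|\lesssim d_c$, where
$$d_c=h_c^s+\sqrt{L/n_c}.$$

The case times that define $\hat Q$ form a Poisson process with intensity $(M/\alpha_c)\langle G_tf_t\rangle\,\nu(dt)$. The mean of $d\hat Q_t$ thus has $\nu$-density
$$-\hat\eta_t\langle G_tf_t\rangle M/\hat Y(t)=\dot Q_t(x)+O(\alpha d_c).$$
For nonrandom $g$, the variance of $\int g\,d\hat Q$ is at most a constant times $\alpha^2M^{-1}\int g^2d\nu$. For every $x\in c$, it follows that
$$E\Big[\int g_t\,d\{\hat Q_t-Q_t(x)\}\Big]^2\lesssim\alpha^2d_c^2\int g^2d\nu.\tag{13}$$
The total variation of $\hat Q$ is $\hat Q_0$, and $E\hat Q_0^2\lesssim\alpha^2$.

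**Step 4: proof of (2).** Let $Q'$ be right-continuous and of bounded variation, with $Q'_\tau=0$. Assumptions 1 and 2 give
$$E\{\varepsilon(\omega,Q')\mid X=x,A=a\}=\int G_t\omega_t(\tau-t-Q'_t)f_t\,\nu(dt)+\int S_tG_t\omega_t\,dQ'_t.$$
By (12), this vanishes for $Q'=Q$. Subtracting that case and using Fubini's theorem,
$$E\{\varepsilon(\omega,Q')\mid X=x,A=a\}=\int(\mathcal T\omega)_t\,d(Q'-Q)_t=w(Q_0-Q'_0)+\int(\mathcal T\omega-w)_t\,d(Q'-Q)_t.\tag{14}$$
Since $\Pr(A=a\mid X)w_a(X)=e(X)$, the left side of (2) equals $\sum_c(\mathcal R_{0,c}-\mathcal R_{1,c})+O(\alpha\zeta)$. The last term comes from $U$, and
$$\mathcal R_{a,c}=\Pr(X\in c,A=a)\Big\langle\int\big\{\chi+\mathcal T(\hat\omega-\omega^\circ)\big\}_t\,d(\hat Q-Q)_t\Big\rangle.$$
Fix $a$, and write $\mathcal R'_c$ and $\mathcal R''_c$ for the contributions of the two terms in braces.

By (10), $\chi_t$ is orthogonal to $q$. Applying (7) to the constant function and to $\dot Q_t/\alpha$ gives
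$$|\mathcal R'_c|\lesssim P(c)(h_c^\gamma+1/n)(h_c^\beta+1/n)(\hat Q_0+\alpha).$$
By (8), the sum of these terms has the order claimed in (2).

The variables $\mathcal R''_c$ are independent across cells, because they use Poisson processes on disjoint sets. Moreover, $\hat\omega$ and $\hat Q$ are independent. Thus (11), (13) and Jensen's inequality give
$$|E\mathcal R''_c|\lesssim\alpha P(c)/n,\qquad E(\mathcal R''_c)^2\lesssim\alpha^2P(c)^2d_c^2/\ell.\tag{15}$$
By Step 1,
$$\frac1\ell\sum_cP(c)^2d_c^2\lesssim2^{-2sL^2}+\zeta\sum_cP(c)h_c^{2s}+\frac{L}{\ell\alpha N_*}=o(1/n).$$
Hence $\sum_c\mathcal R''_c=o_p(\alpha n^{-1/2})$, which proves (2).

**Step 5: proof of (3).** We have
$$\hat\varepsilon-w\varepsilon=\delta\big\{(\hat\omega_T-\omega^*_T)(\tau-T-\hat Q_T)-\omega^*_T(\hat Q_T-Q_T)\big\}+\int_{(0,T]}(\hat\omega-\omega^*)\,d\hat Q+\int_{(0,T]}\omega^*\,d(\hat Q-Q).$$
Take expectations over the remaining blocks and over a new subject with $X\in c$ and $A=a$. By (10) and (11), $\sup_tE\|\hat\omega_t-\omega^*_t\|^2\lesssim d_c^2+1/\ell$.

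The first term vanishes unless $\delta=1$. In that case $\pi=1$, and case times have $\nu$-density $O(\alpha)$. The other two terms have second moments $O\{\alpha^2(d_c^2+1/\ell)\}$, by Minkowski's inequality and by (13) respectively, and $\pi\ge\alpha$. Therefore
$$E\{\pi^{-1}(\hat\varepsilon-w\varepsilon)^2\}\lesssim\alpha(d_c^2+1/\ell).$$
Inequality (13) with $g=1$ gives the same bound for $\hat\Delta(X)-\Delta(X)$. Since $|\varepsilon|\lesssim\pi$ and $|\Delta(X)|\lesssim\alpha$, the set $U$ contributes $O(\alpha\zeta)$. Finally, $\sum_cP(c)d_c^2\to0$ by (6) and (8). This proves (3).

**Step 6: the sampling correction.** The counts $Z_0,Z_1$ are independent Poisson variables with means $\mu_0,\mu_1\asymp n_c$, and $\kappa_c=\alpha_c\mu_0/\mu_1$. We have
$$E(1+Z_1)^{-1}=\{1-\exp(-\mu_1)\}/\mu_1,\qquad E(1+Z_1)^{-2}\le\mu_1^{-2}+3\mu_1^{-3}.$$
Hence $\hat\kappa_c/\kappa_c-1$ has mean $O(1/n)$ and second moment $O(1/\ell)$. It is independent of $(\hat\omega,\hat Q)$, so (3) holds for $\tilde\varepsilon$.

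The left side of (2) changes by $\sum_c(\hat\kappa_c/\kappa_c-1)W_c$, where $W_c=E\{I(X\in c)(1-A)\hat\varepsilon\mid\mathcal F\}$. By (13) and (14), $EW_c^2\lesssim\alpha^2P(c)^2d_c^2$. The added terms are thus independent and obey the bounds (15), so their sum is $o_p(\alpha n^{-1/2})$. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Independent pairs.** Condition on $\mathcal F$. With probability tending to one, the conclusions of Step 1 hold and the main sample has $N\{1-O(1/L)\}$ members.

By exchangeability, we may take the template to be the first $m$ sampled exposed subjects after the pilot, and give each the first unused sampled unexposed subject in its cell. On the infinite sequence this produces independent, identically distributed pairs. The exposed member has the law of $O$ given $A=R=1$. Given that member, with cell $c$, the partner has the law of $O$ given $X\in c$, $A=0$ and $R=1$.

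Put $B_c=N\Pr(X\in c,A=0,R=1)\gtrsim\ell$. The template count in $c$ is binomial, with mean at most $(1-1/K)B_c$ by Assumption 5. The supply of partners in the main sample is binomial with mean $\{1-O(1/L)\}B_c$. Chernoff's bound and a union bound show that no cell runs out, with probability tending to one. Likewise, the main sample contains at least $m$ sampled exposed subjects. We may therefore work with the independent pairs.

**Linear representation.** Define
$$\hat\psi_i=\bar\pi\rho_{1i}(D_i-\Delta_{ATT}),\qquad\psi_i=\bar\pi\rho_{1i}\big\{\Delta(X_{1i})-\Delta_{ATT}-\varepsilon_{1i}+\rho_{0i}\pi_0(X_{0i})\varepsilon_{0i}\big\},$$
omitting the partner term on $U$. Since $\bar\pi\asymp\pi_a(x)\asymp\alpha$ and $|\varepsilon|\lesssim\pi$, we have $\bar\pi\rho_{1i}\lesssim1$ and $|\psi_i|\lesssim\alpha$.

For any integrable function $g$,
$$E\{\bar\pi\rho_{1i}g(O_{1i})\}=E(g\mid A=1),\qquad E\{\rho_{0i}g(O_{0i})\mid c(i)=c\}=\frac{E\{I(X\in c)(1-A)g\}}{\kappa_c\Pr(X\in c,A=1)}.\tag{16}$$
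Thus $\Pr(A=1)E(\hat\psi_i\mid\mathcal F)$ is the left side of (2) with $\tilde\varepsilon$ in place of $\hat\varepsilon$. By (4) and $m\lesssim n$, it is $o_p(\alpha m^{-1/2})$. Also $E(\psi_i\mid\mathcal F)=0$, because $E(\varepsilon\mid X,A)=0$.

On a cell, $\pi_0=\alpha_c+(1-\alpha_c)\int G^0f^0\,d\nu$. Hence $\kappa_c\asymp\alpha$ and $|\kappa_cw_0-\pi_0|\lesssim\alpha h_c^s$. For an unexposed subject,
$$\hat\kappa_c\hat\varepsilon-\pi_0\varepsilon=\kappa_c(\tilde\varepsilon-w_0\varepsilon)+(\kappa_cw_0-\pi_0)\varepsilon.$$
Now (3), (8) and (16) give $E\{(\hat\psi_i-\psi_i)^2\mid\mathcal F\}=o_p(\alpha^2)$. Consequently
$$m^{-1/2}\sum_i(\hat\psi_i-\psi_i)=o_p(\alpha),\qquad m^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(\alpha^2).\tag{17}$$

**Variance and normality.** Given $O_{1i}$ and $X_{0i}$, the variable $\rho_{0i}\pi_0(X_{0i})\varepsilon_{0i}$ has mean zero and variance $\pi_0(X_{0i})v(X_{0i})$. Take $a=0$ and put $\Lambda_t=\int_0^t\dot Q/G\,d\nu$. Then $\varepsilon=\delta\eta_T/G_T+\Lambda_T$, so
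$$v=\int(\eta/G+\Lambda)^2Gf\,d\nu+\alpha_c^{-1}\int(2\Lambda S\dot Q-\Lambda^2Gf)\,d\nu.$$
This formula shows that $\pi_0v$ varies by $O(\alpha^2h_c^s)$ over a cell. Replacing $X_{0i}$ by $X_{1i}$ and using (8) gives $E(\psi_i^2\mid\mathcal F)=\sigma^2+o_p(\alpha^2)$.

The variables $\psi_i/\sigma$ are bounded, so the conditional Berry–Esseen theorem gives $m^{-1/2}\sum_i\psi_i/\sigma\to N(0,1)$ in distribution. Finally,
$$\sqrt m(\hat\Delta_{ATT}-\Delta_{ATT})=\frac{m^{-1/2}\sum_i\hat\psi_i}{m^{-1}\sum_i\bar\pi\rho_{1i}},$$
and the denominator tends to one in probability. Together with (17), this proves Theorem 1.

**Variance estimation.** Let $\check\psi_i=\bar\pi\rho_{1i}(D_i-\hat\Delta_{ATT})$. These variables sum to zero. By (17) and Theorem 1, $m^{-1}\sum_i(\check\psi_i-\psi_i)^2=o_p(\alpha^2)$. Since $m^{-1}\sum_i\psi_i^2/\sigma^2\to1$ in probability, so does $\hat\sigma/\sigma$.

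For the bootstrap,
$$\sqrt m(\hat\Delta^*_{ATT}-\hat\Delta_{ATT})=\frac{m^{-1/2}\sum_i\check\psi^*_i}{m^{-1}\sum_i\bar\pi\rho^*_{1i}},$$
and the denominator again tends to one. Let $\bar\psi$ be the average of the $\psi_i$. The numerator differs from $m^{-1/2}\sum_i(\psi^*_i-\bar\psi)$ by a variable with bootstrap mean zero and variance $o_p(\alpha^2)$. The Berry–Esseen theorem for the bounded variables $(\psi_i^*-\bar\psi)/\sigma$ proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Choose $\epsilon>0$ with $(1+\epsilon)(\beta+\gamma)/k<\vartheta$, and an integer $M>1/\epsilon$. Divide $[0,1)^k$ into cubes of side $h=1/\lceil n^{(1+\epsilon)/k}\rceil$.

Let $g\not\equiv0$ be smooth and supported in the interior of the left half of the unit cube, with $\int g=0$ and $|g|\le1/8$. Put $g_j(x)=g\{(x-x_j)/h\}$, where $x_j$ is the lower corner of cube $j$.

**The laws.** Give cube $j$ parameters $F_j\in[1/2,3/2]$ and $Z_j\in\{-1,1\}$. On this cube, let $p_0$ equal $F_j$ on the left half and $2-F_j$ on the right half, and set
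$$w=1+h^\gamma g_j/F_j,\qquad y=(1+h^\beta Z_jg_j/F_j)/4,\qquad p_1=p_0w.$$
Then
$$p_1=p_0+h^\gamma g_j,\qquad4p_0y=p_0+h^\beta Z_jg_j.\tag{18}$$
Each of $p_0$, $p_1$ and $4p_0y$ integrates to $h^k$ over every cube.

Let $W$ be a fair coin, and draw $X$ from the density $p_W$. Given $(X,W)$, let $T_0^0$ be uniform on $[\tau/2,\tau]$ with probability $\alpha y(X)$, and equal to $2\tau$ otherwise. Generate $T_0^1$ in the same way, with $1/4$ in place of $y$. The two parts of the theorem use $W$ differently.

- For (i), set $A=W$ and $C=2\tau$. Then $e=w/(1+w)$.
- For (ii), let $A$ be an independent fair coin. Set $C=\tau/4$ if $W=1$, and $C=2\tau$ otherwise. Then $G^a_t=1/(1+w)$ for $t>\tau/4$.

The bumps have disjoint supports, so $w$ and $y$ have bounded $\gamma$- and $\beta$-Hölder norms. Assumptions 1–4 thus hold for large $K$. An exposed subject is a case with probability of order $\alpha$. For such a case, $\varepsilon=(\tau-T-Q^1_0)/G^1_\tau(X)$, whose variance given $X$ is at least $\tau^2/48$. Hence $\sigma\ge\alpha/K$ for large $K$.

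In part (i), direct integration gives
$$\Delta_{ATT}=\frac{\alpha\tau}4\Big(\int p_1y-\frac14\Big)=\frac{\alpha\tau}{16}\Big(\int g^2\Big)h^{\beta+\gamma}\cdot h^k\sum_j\frac{Z_j}{F_j}.\tag{19}$$
In part (ii), the effect is half of this.

**The priors.** Let the $B_j$ be independent $\mathrm{Binomial}(M+1,1/2)$ variables, and set $F_j=1/2+B_j/(M+1)$. Under the prior $\Pi_\pm$, put $Z_j=\pm(-1)^{B_j}$.

An $(M+1)$st finite difference annihilates polynomials of degree at most $M$. Therefore $E(Z_jF_j^i)=0$ for $0\le i\le M$. On the other hand, the identity $1/F=\int_0^1u^{F-1}du$ gives
$$E\{(-1)^{B_j}/F_j\}=2^{-M-1}\int_0^1u^{-1/2}\big(1-u^{1/(M+1)}\big)^{M+1}du>0.$$
Since $h^{\beta+\gamma}n^\vartheta\to\infty$, formula (19) and the law of large numbers show that $\pm\Delta_{ATT}>\alpha n^{-\vartheta}$ with $\Pi_\pm$-probability tending to one.

**Indistinguishability.** The likelihood of a sampled subject at $x$ is a linear combination of $p_0(x)$, $p_1(x)$ and $p_0(x)y(x)$, with coefficients free of the parameters. By (18), it is affine in the parameters $(F_j,Z_j)$ of the cube containing $x$. The likelihood of an unsampled subject is the integral over $x$ of such a combination, so it does not depend on the parameters.

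Suppose a cube contains at most $M$ sampled subjects. Since $Z_j^2=1$, its likelihood factor has the form $P_1(F_j)+Z_jP_2(F_j)$ for polynomials $P_1,P_2$ of degree at most $M$. This factor has the same mean under both priors. The two mixture densities therefore agree unless some cube contains more than $M$ sampled subjects. That event has probability at most
$$h^{-k}(2nh^k)^{M+1}\le2^{M+1}n^{1-M\epsilon}\to0.$$
The mixtures are thus at total variation distance $o(1)$. Averaged over the two priors, the sign of any estimator is wrong with probability at least $1/2-o(1)$. This proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Let $\Psi=A\{\Delta(X)-\varepsilon\}+(1-A)w_0(X)\varepsilon$. It is bounded, and its mean is $\Pr(A=1)\Delta_{ATT}$. By Lemma 1, given $\mathcal F$, the difference $\hat\Psi-\Psi$ has mean $o_p(N^{-1/2})$ and second moment $o_p(1)$.

Histogram regression on a bounded set is $L^2$-consistent for every square-integrable response, provided that the bin diameters vanish and the number of bins is of smaller order than the sample size [26, Theorem 4.2]. Apply this to the responses $\rho\Psi$ and $\rho A$. Given the other blocks, Jensen's inequality bounds the expected squared $L^2$ norm of the histogram of $\rho(\hat\Psi-\Psi)$ by the second moment of that response, which is $o_p(1)$. Hence $\hat g_1\to E(\Psi\mid V)$ and $\hat g_2\to E(A\mid V)$ in $L^2$, in probability.

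Since $E(\rho\mid O)=1$, each summand in the numerator of $\tilde\Delta_{ATT}$ differs from $\rho\Psi+(1-\rho)E(\Psi\mid V)$ by a variable with conditional mean $o_p(N^{-1/2})$ and conditional second moment $o_p(1)$. The same holds for the denominator, with $A$ in place of $\Psi$. By Chebyshev's inequality, these differences change both averages by $o_p(N^{-1/2})$.

The delta method for the ratio gives the stated expansion over the main sample, with $\varphi=(\Psi-A\Delta_{ATT})/\Pr(A=1)$. Adding the $O_p(N/L)$ pilot subjects changes the normalized sum by $o_p(1)$. ∎
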